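\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ph}{\widehat P}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}{Remark}

\title{Model order reduction for bilinear systems with non-zero initial states -- error bounds by a single Hankel singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce bilinear control systems with non-zero initial states and square integrable inputs, assuming the usual mean square stability condition and a positive definite observability Gramian. The $L^2$-error bound of Redmann and Pontes Duff for this problem needs two reduced models and involves all neglected Hankel singular values, some with weights that depend on the reduced model. We construct one stable bilinear model of order at most $r$ whose error is bounded a priori using only the $(r+1)$st singular value of a modified pair of Gramians. Apart from factors depending on the input energy, this value is multiplied by $O(\log(r+2))$ in the initial state part of the bound, and by the logarithm of a ratio of time scales in the input part. Examples with several outputs show that neither logarithm can be replaced by a function of smaller order, whichever bilinear reduced model is chosen.
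\end{abstract}

\section{Introduction}

This paper is about model order reduction (MOR) for the bilinear system
\begin{equation}\label{full}
\dot x(t)=Ax(t)+Bu(t)+\sum_{k=1}^m N_kx(t)u_k(t),\quad x(0)=X_0v_0,\qquad y(t)=Cx(t),\quad t\ge0,
\end{equation}
with $A,N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and $X_0\in\R^{n\times q}$. The matrix $A$ is Hurwitz. A reduced order model (ROM) has to be accurate for all $v_0\in\R^q$ and all $u\in L^2=L^2(0,\infty)$. We write $u^0$ for the input in which $u_k$ is replaced by zero whenever $N_k=0$. The state is the sum $x=x_{x_0}+x_B$ of the solutions to
\begin{align}
\dot x_{x_0}&=Ax_{x_0}+\sum_{k=1}^m N_kx_{x_0}u_k, & x_{x_0}(0)&=X_0v_0,\label{sub0}\\
\dot x_B&=Ax_B+Bu+\sum_{k=1}^m N_kx_Bu_k, & x_B(0)&=0.\label{subB}
\end{align}

Extending the linear approach of \citet{BGM}, \citet{RPD} reduce \eqref{sub0} and \eqref{subB} separately by balanced truncation (BT) or singular perturbation approximation (SPA). Their main result, Theorem 4.5, is
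\begin{equation}\label{old}
\|y-\tilde y\|_{L^2}\le\Big[\big(\tr(\Theta_2\mathcal W_{x_0})\big)^{1/2}\|v_0\|_2+2\sum_{i>r_B}\sigma_i\,\|u\|_{L^2}\Big]\e^{E/2},\qquad E:=\|\gamma u^0\|_{L^2}^2 .
\end{equation}
Here $\gamma$ is a scaling parameter, $\theta_i$ and $\sigma_i$ are the Hankel singular values (HSVs) of the two subsystems, $r_{x_0}$ and $r_B$ are the reduced orders, and $\Theta_2=\diag(\theta_{r_{x_0}+1},\dots,\theta_n)$. Both summands accumulate all neglected HSVs. Moreover, the weight $\mathcal W_{x_0}$ depends on the ROM, so the first summand is only known a posteriori.

Related results share one of these two features. For linear systems with non-zero initial states, \citet{SV} prove an a priori bound by a sum of neglected singular values. \citet{Red24} carries this over to linear stochastic systems and also gives an a posteriori bound for a splitting approach. The bounds of \citet{BH} and \citet{BHRR} involve the singular values of the error system. \citet{Red26} extends the error analysis of BT to quadratic bilinear systems with zero initial state. For weighted automata, the discrete-time analogue of \eqref{sub0}, bounds in terms of all discarded singular values are due to \citet{KJS} and \citet{BPP}. In the linear case, a single HSV gives the optimal error in the Hankel norm \citep{AAK,Glover}. We know of no bound by a single singular value for the output of a bilinear system.

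Our goal is such a bound. We assume the stability condition \eqref{stab} and a positive definite observability Gramian, both of which also underlie the balancing procedure behind \eqref{old}. For each $r<n$ we construct one ROM
\begin{equation}\label{rom}
\dot{\tilde x}(t)=\tilde A\tilde x(t)+\tilde Bu(t)+\sum_{k=1}^m\tilde N_k\tilde x(t)u_k(t),\quad \tilde x(0)=\tilde X_0v_0,\qquad \tilde y(t)=\tilde C\tilde x(t),
\end{equation}
of order at most $r$. It satisfies \eqref{stab} again, and
\begin{multline}\label{new}
\|y-\tilde y\|_{L^2}\le\mu_{r+1}\Big[\Big(1+\big(10+\log_2(r+1)\big)\sqrt E\Big)\|v_0\|_2\\
+\big(5+\log_2(1+\alpha T)\big)\sqrt{1+E}\,\|u\|_{L^2}\Big]\e^{E/2}.
\end{multline}
Here $\alpha>0$ is a free rate, $T$ is a decay time of $\e^{At}$, and the singular values $\mu_i$ are computed from $\alpha$, $A$ and the Gramians used in \eqref{old}. None of these quantities depends on the ROM. If $\alpha$ is the norm $\kappa$ of $A$ in the observability metric, then
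\[
\mu_{r_{x_0}+r_B+1}^2\le2\kappa\,\theta_{r_{x_0}+1}^2+4\sigma_{r_B+1}^2 .
\]
So, at the same total order and with the same exponential factor, each tail in \eqref{old} is replaced by its first element. Both logarithms in \eqref{new} are necessary. The splitting enters only the proof and not the ROM, and the matrix inequality behind the $\sigma_i$ may be replaced by a Lyapunov equation.

The bound \eqref{new} concerns a new ROM and is not a statement about BT or SPA. It can be smaller than \eqref{old} by an arbitrarily large factor. It is not smaller for every system and input, because of its constants, its logarithms and the factors $\sqrt E$ and $\sqrt{1+E}$.

Three tools are borrowed: the fundamental solution estimate of \citet{Red21}, the linear approximation theorem of \citet{AAK} and \citet{Glover}, and the dyadic decomposition of a triangle, familiar from the Rademacher--Menshov inequality and from \citet{KP}. There are two new steps. The first converts a Hankel norm approximation of one auxiliary linear system into a bilinear ROM whose error is controlled by a residual output of the full system. The second applies the linear theorem once more, inside the error estimate. This gives an inequality that can be solved for the worst residual, and it is the reason why the first logarithm involves $r$ and not $n$.

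Section \ref{s2} collects estimates for solutions. Section \ref{s3} introduces the Gramians and a class of negligible outputs. Section \ref{s4} defines the ROM, analyses the two subsystems and arrives at the main result, Theorem \ref{main}. Section \ref{s5} compares it with \eqref{old} and gives the lower bounds. Longer proofs are in the appendix.

\section{Solution representation and basic estimates}\label{s2}

For symmetric matrices, $\le$ denotes the semidefinite order, and $\|z\|_R^2:=z^\top Rz$ for $R\ge0$. Eigenvalues $\lambda_i(\cdot)$ are ordered decreasingly. Throughout, we fix $\gamma>0$ such that $M_k:=N_k/\gamma$ satisfies
\begin{equation}\label{stab}
\sigma\Big(A\otimes I+I\otimes A+\sum_{k=1}^mM_k\otimes M_k\Big)\subset\mathbb C_- .
\end{equation}
As $A$ is Hurwitz, this holds for all large $\gamma$. We set
\[
w:=\gamma u^0,\qquad E(t):=\int_0^t\|w(s)\|_2^2\,ds,\qquad \|f\|_{L^2_w}^2:=\int_0^\infty\e^{-E(t)}\|f(t)\|_2^2\,dt ,
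\]
so that $\sum_kN_ku_k=\sum_kM_kw_k$ and $E=E(\infty)$.

Let $\Phi(t,s)$ be the fundamental solution of \eqref{sub0}. Then $x_{x_0}(t)=\Phi(t,0)X_0v_0$ and $x_B(t)=\int_0^t\Phi(t,s)Bu(s)\,ds$. For $K\ge0$, let $Z(t,K)\ge0$ solve
\begin{equation}\label{Z}
\dot Z=AZ+ZA^\top+\sum_{k=1}^mM_kZM_k^\top,\qquad Z(0,K)=K .
\end{equation}
It decays exponentially by \eqref{stab}. The next estimate goes back to \citet{Red21}. We use it in the form of \citet[Lemma 2.3]{RPD}.

\begin{lem}\label{fund}
For $K\ge0$ and $0\le s\le t$, we have $\Phi(t,s)K\Phi(t,s)^\top\le\e^{E(t)-E(s)}Z(t-s,K)$.
\end{lem}

With the abbreviation $Z(t):=Z(t,X_0X_0^\top)$, this gives
\begin{equation}\label{xZ}
x_{x_0}(t)x_{x_0}(t)^\top\le\e^{E(t)}\|v_0\|_2^2\,Z(t).
\end{equation}

For any real matrix $D$ with $n$ columns, we denote the linear observability Gramian by
\[
Q_D:=\int_0^\infty\e^{A^\top t}D^\top D\e^{At}\,dt,\qquad\text{so that}\qquad A^\top Q_D+Q_DA=-D^\top D .
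\]
We will need to estimate outputs $Dx$ when only $Q_D$ is known to be small. Let $J=[a,b)$ be a bounded interval and $\mathcal J_0=\{J\}$. We obtain $\mathcal J_j$ by cutting each member of $\mathcal J_{j-1}$ at some point into a left and a right half-open interval. The set of the left ones is called $\mathcal J_j^-$.

\begin{lem}\label{dyadic}
Let $\dot z=Az+f$ on $J$ with $f$ integrable, and let $R=Q_D$. For $\Delta=[s,t)\subset J$ put $z_\Delta:=\int_s^t\e^{A(t-v)}f(v)\,dv$. Then, for every integer $\ell\ge0$,
\[
\|Dz\|_{L^2(J)}\le\|z(a)\|_R+\sum_{j=1}^\ell\Big(\sum_{\Delta\in\mathcal J_j^-}\|z_\Delta\|_R^2\Big)^{1/2}+\Big(\sum_{\Delta\in\mathcal J_\ell}\Big(\int_\Delta\|f(v)\|_R\,dv\Big)^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
For $\Delta\in\mathcal J_j^-$, let $\Delta'$ be the right interval produced by the same cut. If $t\in\Delta_0\in\mathcal J_\ell$, then $[a,t)$ is the disjoint union of $[\inf\Delta_0,t)$ and of those $\Delta\in\mathcal J_j^-$, $j\le\ell$, with $t\in\Delta'$. Hence
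\[
z(t)=\e^{A(t-a)}z(a)+\sum_{j=1}^\ell\sum_{\Delta\in\mathcal J_j^-}1_{\Delta'}(t)\,\e^{A(t-\sup\Delta)}z_\Delta+\sum_{\Delta\in\mathcal J_\ell}1_\Delta(t)\int_{\inf\Delta}^t\e^{A(t-v)}f(v)\,dv .
\]
Within each sum over $\Delta$ the supports are disjoint. Now use $\|D\e^{A\cdot}\xi\|_{L^2}=\|\xi\|_R$ for $\xi\in\R^n$ and, in the last sum, Minkowski's integral inequality.
\end{proof}

\section{Gramians and negligible outputs}\label{s3}

\subsection{Gramians and singular values for \eqref{full}}

Following \citet{RPD}, let $P_0=\int_0^\infty Z(t)\,dt$ and $Q$ be the solutions to
\begin{align}
AP_0+P_0A^\top+\sum_{k=1}^mM_kP_0M_k^\top&=-X_0X_0^\top,\label{P0}\\
A^\top Q+QA+\sum_{k=1}^mM_k^\top QM_k&=-C^\top C .\label{Q}
\end{align}
We assume $Q>0$. This can always be arranged. By \eqref{Q}, the kernel of $Q$ lies in that of $C$ and is invariant under $A$ and all $N_k$, so it can be factored out without changing $y$.

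For \eqref{subB} we allow two Gramians. The first is the one behind \eqref{old}, namely any $P_B>0$ with
\begin{equation}\label{PII}
A^\top P_B^{-1}+P_B^{-1}A+\sum_{k=1}^mM_k^\top P_B^{-1}M_k\le-P_B^{-1}BB^\top P_B^{-1}.
\end{equation}
The second is the standard Gramian $P_B=\int_0^\infty Z(t,BB^\top)\,dt\ge0$, which solves
\begin{equation}\label{PI}
AP_B+P_BA^\top+\sum_{k=1}^mM_kP_BM_k^\top=-BB^\top .
\end{equation}
In both cases $AP_B+P_BA^\top\le-BB^\top$. Thus $\e^{At}P_B\e^{A^\top t}$ is bounded by $P_B$ and tends to zero, and we can fix $T>0$ with
\begin{equation}\label{T}
\e^{AT}P_B\e^{A^\top T}\le\tfrac14P_B .
\end{equation}

\begin{lem}\label{xB}
If $P_B$ solves \eqref{PI}, then $x_B(t)x_B(t)^\top\le\e^{E(t)}\|u\|_{L^2_w}^2P_B$. If $P_B$ solves \eqref{PII}, then
\[
\int_0^\infty\e^{-E(t)}\sum_{k=1}^m\|M_kx_B(t)\|_{P_B^{-1}}^2\,dt\le(1+\sqrt E)^2\|u\|_{L^2_w}^2 .
\]
\end{lem}

\begin{proof}
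See Appendix \ref{appA}.
\end{proof}

The HSVs of the subsystems are $\theta_i=\lambda_i(P_0Q)^{1/2}$ and $\sigma_i=\lambda_i(P_BQ)^{1/2}$. To treat both at once, we fix $\alpha>0$ and define
\begin{equation}\label{Phat}
S:=I-\tfrac1\alpha A,\qquad \Ph:=S\big(\tfrac\alpha2P_0+P_B\big)S^\top,\qquad \mu_i:=\lambda_i(\Ph Q)^{1/2}.
\end{equation}
The matrix $S$ is the denominator of the Cayley transform. If all $N_k$ vanish, then $\frac\alpha2SP_0S^\top$ equals $X_0X_0^\top$ plus the Gramian of the auxiliary input matrix $(A+\alpha I)X_0/\sqrt{2\alpha}$ of \citet{SV}.

\begin{lem}\label{Pprop}
The following statements hold.
\begin{itemize}
\item[(a)] $A\Ph+\Ph A^\top\le0$.
\item[(b)] $Z(t)\le\Ph$ for all $t\ge0$, and $\sum_kM_kP_0M_k^\top\le\Ph$.
\item[(c)] $P_B\le\Ph$ and $-(AP_B+P_BA^\top)\le\frac\alpha2\Ph$.
\item[(d)] If $\alpha=\kappa:=\|Q^{1/2}AQ^{-1/2}\|_2$, then $\mu_{i+j+1}^2\le2\kappa\,\theta_{i+1}^2+4\sigma_{j+1}^2$ for $i,j\ge0$ with $i+j<n$.
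\end{itemize}
\end{lem}

\begin{proof}
Part (a) holds because $S$ commutes with $A$. For $X\ge0$ we have
\begin{equation}\label{cayley}
\tfrac\alpha2SXS^\top=\tfrac\alpha2(I+\tfrac1\alpha A)X(I+\tfrac1\alpha A)^\top-(AX+XA^\top)\ge-(AX+XA^\top).
\end{equation}
Take $X=\int_t^\infty Z(s)\,ds\le P_0$. By \eqref{Z}, the right side equals $Z(t)+\sum_kM_kXM_k^\top$, and the left side is at most $\Ph$. This proves (b), using $t=0$ for its second part. Taking $X=P_B$ gives the second part of (c). The first part follows from
\[
SP_BS^\top=P_B-\alpha^{-1}(AP_B+P_BA^\top)+\alpha^{-2}AP_BA^\top\ge P_B .
\]
In (d) we have $\|Q^{1/2}SQ^{-1/2}\|_2\le2$, so $\mu_l^2\le4\lambda_l\big(Q^{1/2}(\frac\kappa2P_0+P_B)Q^{1/2}\big)$ for all $l$. Weyl's inequality finishes the proof.
\end{proof}

\subsection{Negligible outputs}

From now on, we fix $0\le r<n$.

\begin{defn}
A real matrix $D$ with $n$ columns is \emph{negligible} if $Q_D\le Q$ and $\lambda_1(\Ph Q_D)\le\mu_{r+1}^2$. The set of these matrices, with any number of rows, is denoted by $\mathcal D$.
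\end{defn}

For $D\in\mathcal D$, any matrix or vector $F$ and $c\ge0$, the definition yields
\begin{equation}\label{small}
FF^\top\le c^2\Ph\quad\Longrightarrow\quad\|Q_D^{1/2}F\|_2\le c\,\mu_{r+1}.
\end{equation}
Inequality \eqref{cayley} for $A^\top$ shows $D^\top D\le\frac\alpha2S^\top Q_DS$. Applying \eqref{small} to $F=\sqrt{\alpha/2}\,SP_0^{1/2}$, we obtain
\begin{equation}\label{DP0}
\|DP_0^{1/2}\|_2\le\mu_{r+1},\qquad D\in\mathcal D .
\end{equation}

We recall the following theorem of \citet{AAK}, in the multivariable state space form of \citet{Glover}.

\begin{thm}\label{aak}
Consider a real, asymptotically stable linear system with Gramians $P'$ and $Q'$. There is a real, asymptotically stable linear system of order at most $r$ such that the Hankel operators of the two systems differ by at most $\lambda_{r+1}(P'Q')^{1/2}$ in the operator norm on $L^2$.
\end{thm}

It implies that every output matrix $G$ with $Q_G\le Q$ is the sum of a matrix of rank at most $r$ and a negligible one.

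\begin{prop}\label{split}
Let $Q_G\le Q$. There exist $\tilde r\le r$, a Hurwitz matrix $\tilde A\in\R^{\tilde r\times\tilde r}$, a matrix $\tilde G$ with $\tilde r$ columns, $W\in\R^{\tilde r\times n}$ and $D\in\mathcal D$ such that
\begin{equation}\label{ids}
G=\tilde GW+D,\quad \tilde A+\tilde A^\top=-\tilde G^\top\tilde G,\quad WA=\tilde AW-\tilde G^\top D,\quad Q_D=Q_G-W^\top W .
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{Pprop}(a), $A\Ph+\Ph A^\top=-\widehat B\widehat B^\top$ for some $\widehat B$. The linear system $(A,\widehat B,G)$ has the Gramians $\Ph$ and $Q_G$. Its Hankel operator is $\mathcal O\mathcal R$, where $\mathcal O\xi=G\e^{A\cdot}\xi$ and $\mathcal R\mathcal R^*=\Ph$. Moreover, $\lambda_{r+1}(\Ph Q_G)\le\mu_{r+1}^2$.

Let $\tilde A$ and $\tilde G$ be the state and output matrices of a minimal realization of the approximant in Theorem \ref{aak}, in coordinates where its observability Gramian is $I$. This gives the second identity, and $\tilde{\mathcal O}\xi=\tilde G\e^{\tilde A\cdot}\xi$ is an isometry. Put $W:=\tilde{\mathcal O}^*\mathcal O$ and $D:=G-\tilde GW$. The matrix $W$ solves
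\begin{equation}\label{sylv}
\tilde A^\top W+WA=-\tilde G^\top G .
\end{equation}
Inserting $\tilde A^\top=-\tilde A-\tilde G^\top\tilde G$ gives the third identity. It follows that
\[
A^\top W^\top W+W^\top WA=-W^\top\tilde G^\top\tilde GW-D^\top\tilde GW-W^\top\tilde G^\top D=D^\top D-G^\top G ,
\]
which proves the fourth one. In particular, $Q_D\le Q$.

Finally, $\mathcal O':=(I-\tilde{\mathcal O}\tilde{\mathcal O}^*)\mathcal O$ satisfies $\mathcal O'^*\mathcal O'=Q_G-W^\top W=Q_D$. The orthogonal projection $I-\tilde{\mathcal O}\tilde{\mathcal O}^*$ annihilates the range of the approximant's Hankel operator. Therefore $\lambda_1(\Ph Q_D)=\|\mathcal O'\mathcal R\|^2\le\mu_{r+1}^2$.
\end{proof}

\section{Gramian-based model order reduction}\label{s4}

\subsection{The reduced system and its stability}

We regard the bilinear terms as additional outputs and set
\[
\mathcal C:=\begin{bmatrix}C\\ Q^{1/2}M_1\\ \vdots\\ Q^{1/2}M_m\end{bmatrix}.
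\]
Equation \eqref{Q} says that $Q_{\mathcal C}=Q$. Apply Proposition \ref{split} to $G=\mathcal C$, and call the corresponding row blocks of $\tilde G$ by $\tilde G_0,\dots,\tilde G_m$. The matrix $U:=WQ^{-1/2}$ satisfies $\|U\|_2\le1$, since $W^\top W\le Q$. Our ROM \eqref{rom} consists of this $\tilde A$ and
\begin{equation}\label{coef}
\tilde B=WB,\qquad\tilde X_0=WX_0,\qquad\tilde C=\tilde G_0,\qquad
\tilde N_k=\begin{cases}\gamma\,U\tilde G_k,&N_k\ne0,\\0,&N_k=0.\end{cases}
\end{equation}
If $\tilde r=0$, then $\tilde y=0$. We call $D=\mathcal C-\tilde GW\in\mathcal D$ the \emph{residual} of the ROM.

\begin{thm}\label{stable}
Condition \eqref{stab} holds for $\tilde A$ and $\tilde N_k/\gamma$.
\end{thm}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

No gap between singular values is needed here. For SPA, the corresponding statement fails even with a gap.

\begin{remark}
\citet[Section 4.2]{RPD} leave open whether SPA for \eqref{sub0} preserves \eqref{stab} and whether its reduced reachability Gramian always exists. The latter is a hypothesis of \eqref{old}. Both answers are negative. Take $m=\gamma=1$ and
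\[
A=\begin{bmatrix}-5&-3\\1&-1\end{bmatrix},\quad N_1=\begin{bmatrix}3&1\\0&0\end{bmatrix},\quad X_0=\sqrt2\,I,\quad C=\begin{bmatrix}1&-1\end{bmatrix}.
\]
Then $P_0=\diag(3,1)$ and $Q=I$ solve \eqref{P0} and \eqref{Q}. Since $P_0>0$ and $X_0X_0^\top>0$, condition \eqref{stab} holds. The HSVs are $\sqrt3$ and $1$. Balancing is a diagonal scaling, which does not change the first order SPA coefficients $\bar a=a_{11}-a_{12}a_{21}/a_{22}=-8$ and $\bar n=n_{11}-n_{12}a_{21}/a_{22}=4$. As $2\bar a+\bar n^2=0$, the reduced version of \eqref{Z} has a constant positive solution, whose integral diverges.
\end{remark}

The next lemma bounds the error by an expression that no longer contains the reduced state.

\begin{lem}\label{residual}
If $D$ is the residual of the ROM, then $\|y-\tilde y\|_{L^2}\le\e^{E/2}\|Dx\|_{L^2_w}$.
\end{lem}

\begin{proof}
Let $\zeta:=Wx-\tilde x$, so that $\zeta(0)=0$. Let $o:=\mathcal Cx-\tilde G\tilde x=Dx+\tilde G\zeta$, with blocks $o_0=y-\tilde y$ and $o_1,\dots,o_m$. From \eqref{ids}, \eqref{coef} and $WM_k=UQ^{1/2}M_k$ we get
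\[
\dot\zeta=\tilde A\zeta-\tilde G^\top Dx+\sum_{k=1}^mw_kUo_k .
\]
Since $\|U\|_2\le1$, it follows that
\begin{align*}
\tfrac{d}{dt}\|\zeta\|_2^2&=-\|\tilde G\zeta\|_2^2-2\langle\tilde G\zeta,Dx\rangle+2\sum_{k=1}^mw_k\langle U^\top\zeta,o_k\rangle\\
&\le\|Dx\|_2^2-\|o\|_2^2+\|w\|_2^2\|\zeta\|_2^2+\sum_{k=1}^m\|o_k\|_2^2\\
&=\|Dx\|_2^2-\|y-\tilde y\|_2^2+\|w\|_2^2\|\zeta\|_2^2 .
\end{align*}
Multiplying by $\e^{-E(t)}$ and integrating gives $\|y-\tilde y\|_{L^2_w}\le\|Dx\|_{L^2_w}$. The claim follows from $E(t)\le E$.
\end{proof}

\subsection{Error analysis for subsystem \eqref{sub0}}

The following estimate is the core of the paper. It contains no dimension other than $r$ and no system dependent quantity other than $\mu_{r+1}$.

\begin{thm}\label{thm0}
For every $D\in\mathcal D$,
\[
\|Dx_{x_0}\|_{L^2_w}\le\mu_{r+1}\Big(1+\big(10+\log_2(r+1)\big)\sqrt E\Big)\|v_0\|_2 .
\]
\end{thm}

\begin{proof}
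See Appendix \ref{appB}.
\end{proof}

The proof applies Lemma \ref{dyadic} with cuts that halve the input energy. Each level costs a multiple of $\mu_{r+1}$. The term at the finest level is again an output of $x_{x_0}$, and Proposition \ref{split} splits it into a part of rank at most $r$ and another negligible output. After about $\log_2r$ levels, the first part is small enough and the second can be absorbed.

\subsection{Error analysis for subsystem \eqref{subB}}

Here the input also acts additively, and we cut by length instead of energy. The number of levels is the number of dyadic scales between $1/\alpha$ and $T$.

\begin{thm}\label{thmB}
Let $P_B$ solve \eqref{PII} or \eqref{PI}, and let $T$ satisfy \eqref{T}. For every $D\in\mathcal D$,
\[
\|Dx_B\|_{L^2_w}\le\mu_{r+1}\big(5+\log_2(1+\alpha T)\big)\sqrt{1+E}\,\|u\|_{L^2_w}.
\]
\end{thm}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

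\subsection{An error bound for \eqref{full}}

\begin{thm}\label{main}
Suppose that \eqref{stab} holds and $Q>0$. Let $P_B$ solve \eqref{PII} or \eqref{PI}, let $T$ satisfy \eqref{T}, and let $\mu_i$ be given by \eqref{Phat} for some $\alpha>0$. For each $0\le r<n$, the ROM \eqref{rom}, \eqref{coef} has order at most $r$ and satisfies \eqref{stab} with the same $\gamma$. For all $v_0\in\R^q$ and $u\in L^2$, with $E=\|\gamma u^0\|_{L^2}^2$,
\begin{multline*}
\|y-\tilde y\|_{L^2}\le\mu_{r+1}\Big[\Big(1+\big(10+\log_2(r+1)\big)\sqrt E\Big)\|v_0\|_2\\
+\big(5+\log_2(1+\alpha T)\big)\sqrt{1+E}\,\|u\|_{L^2}\Big]\e^{E/2}.
\end{multline*}
If $u=u^0$, for instance if no $N_k$ vanishes, then $\sqrt{1+E}$ may be replaced by $\sqrt2$.
\end{thm}

\begin{proof}
Stability is Theorem \ref{stable}. The residual $D$ is negligible and $Dx=Dx_{x_0}+Dx_B$. The bound therefore follows from Lemma \ref{residual}, Theorems \ref{thm0} and \ref{thmB}, and $\|u\|_{L^2_w}\le\|u\|_{L^2}$. If $u=u^0$, then
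\[
(1+E)\|u\|_{L^2_w}^2=\gamma^{-2}(1+E)(1-\e^{-E})\le2\gamma^{-2}E=2\|u\|_{L^2}^2 .\qedhere
\]
\end{proof}

Separate reduction of the subsystems remains possible. It gives a bound in exactly the HSVs that occur in \eqref{old}.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}, let $\kappa=\|Q^{1/2}AQ^{-1/2}\|_2$ and $0\le r_{x_0},r_B<n$. There are bilinear ROMs for \eqref{sub0} and \eqref{subB}, of orders at most $r_{x_0}$ and $r_B$ and satisfying \eqref{stab}, such that the sum $\tilde y$ of their outputs obeys
\begin{multline*}
\|y-\tilde y\|_{L^2}\le\Big[\sqrt{2\kappa}\,\theta_{r_{x_0}+1}\Big(1+\big(10+\log_2(r_{x_0}+1)\big)\sqrt E\Big)\|v_0\|_2\\
+2\sigma_{r_B+1}\big(5+\log_2(1+\kappa T)\big)\sqrt{1+E}\,\|u\|_{L^2}\Big]\e^{E/2}.
\end{multline*}
\end{cor}

\begin{proof}
Apply Theorem \ref{main} with $\alpha=\kappa$, once with $B=0$ and $P_B=0$, and once with $X_0=0$. Then use Lemma \ref{Pprop}(d) and the triangle inequality.
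\end{proof}

In this version, one may also keep BT for \eqref{subB}, together with the second summand of \eqref{old}, whenever that is smaller.

\begin{remark}
The ROM of Theorem \ref{main} also has a bound in which the coefficient of $\|v_0\|_2\e^{E/2}$ does not depend on $E$. By \eqref{xZ}, $\|Dx_{x_0}\|_{L^2_w}^2\le\tr(DP_0D^\top)\|v_0\|_2^2$. Since $D^\top D\le\frac\alpha2S^\top Q_DS$ and $\lambda_i(\Ph Q_D)\le\min\{\mu_i,\mu_{r+1}\}^2$, we have
\[
\tr(DP_0D^\top)\le\tr(\Ph Q_D)\le r\mu_{r+1}^2+\sum_{i>r}\mu_i^2 .
\]
\end{remark}

The method can be summarized as follows.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Solve \eqref{P0}, \eqref{Q} and one of \eqref{PII}, \eqref{PI}.
\item Choose $\alpha$, compute the $\mu_i$ from \eqref{Phat}, and select $r$ by Theorem \ref{main}.
\item Factorize $-(A\Ph+\Ph A^\top)=\widehat B\widehat B^\top$. Compute an optimal Hankel norm approximation of order at most $r$ of $(A,\widehat B,\mathcal C)$. Take $\tilde A$ and $\tilde G$ from a minimal realization with observability Gramian $I$.
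\item Solve the Sylvester equation \eqref{sylv} and form the matrices \eqref{coef}.
\end{enumerate}

\section{Examples and lower bounds}\label{s5}

The quantity $\tr(\Theta_2\mathcal W_{x_0})$ in \eqref{old} is a squared $\mathcal H_2$-distance \citep[Section 4.4]{RPD}. That is, it is the sum of the squared $L^2$-distances between the full and the reduced Volterra kernels $C\e^{At_j}M_{k_j}\cdots M_{k_1}\e^{At_0}X_0$. The first example shows that no estimate through this distance can give Theorem \ref{main}, whichever ROM is used.

\begin{example}
Let $e_0,\dots,e_{m+1}$ be the unit vectors in $\R^{m+2}$, and take $\gamma=1$, $B=0$ and
\[
A=-I,\qquad N_k=\sqrt2\,(e_ke_0^\top+e_{m+1}e_k^\top),\qquad X_0=e_0,\qquad C=e_{m+1}^\top .
\]
The $N_k$ are strictly lower triangular, so \eqref{stab} holds. We have $P_0=\frac12\diag(1,\dots,1,m)$ and $Q=\frac12\diag(m,1,\dots,1)$. Thus $\kappa=1$ and $\theta_{r+1}=\frac12$ for $2\le r\le m$. The coefficient of $\|v_0\|_2\e^{E/2}$ in Corollary \ref{cor} is
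\[
2^{-1/2}\Big(1+\big(10+\log_2(r+1)\big)\sqrt E\Big),
\]
independently of $m$. On the other hand, the kernels with $j=2$, arranged as a matrix indexed by $(k_2,k_1)$, equal $2\e^{-(t_0+t_1+t_2)}I_m$. For any ROM of order $r$, the corresponding matrix has rank at most $r$. Hence the $\mathcal H_2$-distance, and with it the coefficient in \eqref{old}, is at least $\sqrt{(m-r)/2}$.

The gain in the second summand is unbounded, too. Take $N_k=0$, $A=-I_n$, $B=I_n$, $P_B=\frac12I_n$ and a diagonal $C$ with distinct entries in $[1,2]$. Then $\kappa=1$, and $T=1$ is admissible. The coefficient of $\|u\|_{L^2}$ is at least $n-r_B$ in \eqref{old} and at most $12$ in Corollary \ref{cor}.
\end{example}

The next theorem shows that neither logarithm in Theorem \ref{main} and Corollary \ref{cor} can be replaced by a function of smaller order. In both parts, $\gamma=1$ and $\alpha=\kappa$, and the systems satisfy \eqref{stab} and $Q>0$.

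\begin{thm}\label{lower}
\begin{itemize}
\item[(a)] For every $r\ge1$ there is a system \eqref{full} with $B=0$, $m=q=1$, $p=2r$ and $\mu_{r+1}\le\sqrt{2\kappa}\,\theta_{r+1}\le5$ that has the following property. For every ROM \eqref{rom} of order at most $r$ and every $\rho\in(0,1]$, there is an input with $\|u\|_{L^2}=\rho$ such that, for $v_0=1$,
\[
\|y-\tilde y\|_{L^2}\ge\tfrac1{30}\,\rho\log_2(r+1).
\]
\item[(b)] For every $r\ge0$ and $d\ge1$ there is a linear system with $X_0=0$, $m=p=r+1$, $1\le\kappa\le2$ and $\mu_{r+1}\le2\sigma_{r+1}\le2$, for which $T=64^d$ satisfies \eqref{T}, that has the following property. For every ROM \eqref{rom} of order at most $r$, there is an input with $\|u\|_{L^2}=1$ and
\[
\|y-\tilde y\|_{L^2}\ge\tfrac1{16}\log_2(1+\kappa T).
\]
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

For linear systems $E=0$, and the first summand in Theorem \ref{main} is just $\mu_{r+1}\|v_0\|_2$. The factor $\log r$ is therefore caused by the bilinear terms. We do not claim that the constants or the growth for large $E$ are optimal.

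\appendix

\section{Proofs of Section \ref{s3}}\label{appA}

\begin{proof}[Proof of Lemma \ref{xB}]
Let $P_B$ solve \eqref{PI} and let $\xi\in\R^n$. The Cauchy--Schwarz inequality and Lemma \ref{fund} give
\[
(\xi^\top x_B(t))^2\le\|u\|_{L^2_w}^2\int_0^t\e^{E(s)}\|B^\top\Phi(t,s)^\top\xi\|_2^2\,ds\le\|u\|_{L^2_w}^2\e^{E(t)}\,\xi^\top P_B\xi .
\]

Now let $P_B$ solve \eqref{PII}. Put $X=P_B^{-1}$, $z(t)=\e^{-E(t)/2}x_B(t)$, $a=\|z\|_X$ and $b=(\sum_k\|M_kz\|_X^2)^{1/2}$. Then
\begin{align*}
\tfrac{d}{dt}a^2&\le-b^2-\|B^\top Xz\|_2^2+2\e^{-E(t)/2}\langle B^\top Xz,u\rangle+2\|w\|_2\,ab-\|w\|_2^2a^2\\
&\le\e^{-E(t)}\|u\|_2^2-(b-\|w\|_2a)^2 .
\end{align*}
As $a(0)=0$, both $\sup_ta(t)$ and the $L^2$-norm of $b-\|w\|_2a$ are at most $\|u\|_{L^2_w}$. Hence $\|b\|_{L^2}\le(1+\sqrt E)\|u\|_{L^2_w}$.
\end{proof}

\section{Proofs of Section \ref{s4}}\label{appB}

\subsection{Proof of Theorem \ref{stable}}

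The spectral abscissa of a generalized Lyapunov operator is an eigenvalue with a positive semidefinite eigenvector \citep[Chapter 3]{Damm}. So, if the claim fails, there are $\lambda\ge0$ and a non-zero $\tilde Z\ge0$ with
\[
\tilde A\tilde Z+\tilde Z\tilde A^\top+WXW^\top=\lambda\tilde Z,\qquad X:=Q^{-1/2}\Big(\sum_{k:\,N_k\ne0}\tilde G_k\tilde Z\tilde G_k^\top\Big)Q^{-1/2}\ge0 .
\]
We take traces and use \eqref{ids} and $\tr(QX)\le\tr(\tilde G\tilde Z\tilde G^\top)$. This gives
\[
\lambda\tr\tilde Z=-\tr(\tilde G\tilde Z\tilde G^\top)+\tr(W^\top WX)\le-\tr(Q_DX)\le0 .
\]
Thus $\lambda=0$ and $D\e^{At}X^{1/2}=0$ for all $t\ge0$. The third and the first identity in \eqref{ids} now yield
\[
W\e^{At}X^{1/2}=\e^{\tilde At}WX^{1/2},\qquad Q^{1/2}M_k\e^{At}X^{1/2}=\tilde G_k\e^{\tilde At}WX^{1/2}.
\]
Since $\tilde A$ is Hurwitz, $\tilde Z=\int_0^\infty\e^{\tilde At}WXW^\top\e^{\tilde A^\top t}\,dt$. With $Y:=\int_0^\infty\e^{At}X\e^{A^\top t}\,dt$, we obtain $\tilde G_k\tilde Z\tilde G_k^\top=Q^{1/2}M_kYM_k^\top Q^{1/2}$, and hence $X=\sum_kM_kYM_k^\top$. But $AY+YA^\top=-X$, so
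\[
AY+YA^\top+\sum_{k=1}^mM_kYM_k^\top=0 .
\]
By \eqref{stab}, $Y=0$. Then $X=0$ and $\tilde Z=0$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm0}}

We may assume $\|v_0\|_2=1$. Write $x=x_{x_0}$, $\mu=\mu_{r+1}$ and $\ell=\lceil\log_2(r+1)\rceil$. We first consider a bounded interval $J=[a,b)$ with energy $\eta:=E(b)-E(a)\le\frac14$, and put
\[
c:=\mu\,\e^{E(b)/2},\qquad\Psi:=\sup_{D\in\mathcal D}\|Dx\|_{L^2(J)} .
\]
The supremum is finite, because $\|D\|_2^2=\|A^\top Q_D+Q_DA\|_2\le2\|A\|_2\|Q\|_2$ on $\mathcal D$.

\medskip\noindent\emph{Step 1: the dyadic terms.}
Fix $D\in\mathcal D$ and $R=Q_D$. Since $E(\cdot)$ is continuous, we can cut $J$ so that every $\Delta\in\mathcal J_j$ has energy $2^{-j}\eta$. We apply Lemma \ref{dyadic} with $z=x$ and $f=\sum_kw_kM_kx$. By \eqref{xZ}, Lemma \ref{Pprop}(b) and \eqref{small}, we have $\|x(a)\|_R\le c$.

Let $\Delta=[s,t)\in\mathcal J_j$. The Cauchy--Schwarz inequality and \eqref{xZ} give
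\begin{align*}
z_\Delta z_\Delta^\top&\le2^{-j}\eta\,\e^{E(b)}\sum_{k=1}^m\int_s^t\e^{A(t-v)}M_kZ(v)M_k^\top\e^{A^\top(t-v)}\,dv\\
&\le2^{-j}\eta\,\e^{E(b)}Z(t)\le2^{-j}\eta\,\e^{E(b)}\Ph .
\end{align*}
The second inequality comes from the variation of constants formula for \eqref{Z}, whose remaining terms are positive semidefinite. By \eqref{small}, $\|z_\Delta\|_R^2\le2^{-j}\eta c^2$. As $\mathcal J_j^-$ has $2^{j-1}$ members, each level contributes at most $c\sqrt{\eta/2}$.

Let $\hat w=w/\|w\|_2$, with $\hat w=0$ where $w=0$, and $h:=\|\sum_k\hat w_kM_kx\|_R$. Then $\|f\|_R=\|w\|_2h$, and so $(\int_\Delta\|f\|_R)^2\le2^{-\ell}\eta\,\|h\|_{L^2(\Delta)}^2$ for $\Delta\in\mathcal J_\ell$. Altogether,
\begin{equation}\label{step1}
\|Dx\|_{L^2(J)}\le c+c\,\ell\sqrt{\eta/2}+\sqrt\eta\,2^{-\ell/2}\|h\|_{L^2(J)} .
\end{equation}

\medskip\noindent\emph{Step 2: the finest level.}
We claim that
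\begin{equation}\label{step2}
\|h\|_{L^2(J)}\le2c\sqrt r+\Psi .
\end{equation}
Let $G$ be the matrix with row blocks $R^{1/2}M_1,\dots,R^{1/2}M_m$, and let $V(t):=\hat w(t)^\top\otimes I_n$. Then $\|V\|_2\le1$ and $h=\|VGx\|_2$. From $R\le Q$ we get $G^\top G\le\mathcal C^\top\mathcal C$, and hence $Q_G\le Q$. Proposition \ref{split} gives $G=G'+D'$ with $\operatorname{rank}G'\le r$ and $D'\in\mathcal D$. In particular, $\|VD'x\|_{L^2(J)}\le\Psi$.

It remains to treat $VG'x$. Put $K=P_0^{1/2}$. The matrix $F=\sum_k\hat w_kM_kK$ satisfies $FF^\top\le\sum_kM_kP_0M_k^\top\le\Ph$ by the Cauchy--Schwarz inequality and Lemma \ref{Pprop}(b). Since $VGK=R^{1/2}F$, estimates \eqref{small} and \eqref{DP0} yield
\[
\|VG'K\|_2\le\|VGK\|_2+\|D'K\|_2\le2\mu .
\]
If $P_0\xi=0$, then $\xi^\top Z(t)\xi=0$ for all $t$ by continuity, and so $\xi^\top x(t)=0$ by \eqref{xZ}. Thus $x=K\beta$ for $\beta:=K^+x$, where $K^+$ is the pseudoinverse. Again by \eqref{xZ},
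\[
\int_J\beta\beta^\top dt\le\e^{E(b)}K^+P_0K^+\le\e^{E(b)}I .
\]
Let $\Pi$ be the orthogonal projection onto the row space of $G'K$. It is constant in time and has rank at most $r$. We have $\|VG'x\|_2=\|VG'K\Pi\beta\|_2\le2\mu\|\Pi\beta\|_2$ and $\int_J\|\Pi\beta\|_2^2\,dt\le r\e^{E(b)}$. This proves \eqref{step2}.

\medskip\noindent\emph{Step 3: absorption.}
Insert \eqref{step2} into \eqref{step1}, use $r\le2^\ell$, and take the supremum over $D$. This gives
\begin{equation}\label{step3}
\Psi\le c\Big(1+\big(2+\ell/\sqrt2\big)\sqrt\eta\Big)+\sqrt\eta\,2^{-\ell/2}\Psi .
\end{equation}
As $\sqrt\eta\le\frac12$ and $\Psi<\infty$, we first find $\Psi\le c(4+\ell/\sqrt2)\le4c\,2^{\ell/2}$. Using this on the right side of \eqref{step3}, we obtain
\[
\Psi\le c\,(1+\lambda\sqrt\eta),\qquad\lambda:=6+\ell/\sqrt2 .
\]

\medskip\noindent\emph{Step 4: summation.}
Fix $\tau<\infty$ and let $\nu=\max\{1,\lceil4E(\tau)\rceil\}\le1+4E$. Divide $[0,\tau)$ into $\nu$ intervals of energy $\eta=E(\tau)/\nu\le\frac14$. On such an interval $[a,b)$ we have $\e^{-E(t)}\le\e^{\eta-E(b)}$. Therefore, for $D\in\mathcal D$,
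\[
\Big(\int_0^\tau\e^{-E(t)}\|Dx\|_2^2\,dt\Big)^{1/2}\le\mu\sqrt\nu\,\e^{\eta/2}(1+\lambda\sqrt\eta).
\]
Now $\e^{\eta/2}\le1.14$ and $\e^{\eta/2}\le1+0.29\sqrt\eta$. Moreover, $\sqrt\nu\le1+2\sqrt E$ and $\nu\eta\le E$. So the right side is at most $\mu\big(1+(2.29+1.14\lambda)\sqrt E\big)$. Since $\ell\le1+\log_2(r+1)$, we have $2.29+1.14\lambda\le10+\log_2(r+1)$. Letting $\tau\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thmB}}

Write $\mu=\mu_{r+1}$, $R=Q_D$ and $\ell=\lfloor\log_2(1+\alpha T)\rfloor$.

\medskip\noindent\emph{Step 1: a linear estimate.}
Let $FF^\top\le-(AP_B+P_BA^\top)$ and $\dot z=Az+Fg$ with $z(0)=0$ and $g\in L^2$. We show that
\begin{equation}\label{lin}
\|Dz\|_{L^2_w}\le(\ell+3)\,\mu\,\|g\|_{L^2_w}.
\end{equation}
Apply Lemma \ref{dyadic} on $J_i=[iT,(i+1)T)$, $i\ge0$, with cuts at the midpoints. Since $\int_0^\infty\e^{At}FF^\top\e^{A^\top t}dt\le P_B$, we have $z_\Delta z_\Delta^\top\le\|g\|_{L^2(\Delta)}^2P_B$. Lemma \ref{Pprop}(c) and \eqref{small} give
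\[
\|z_\Delta\|_R\le\mu\|g\|_{L^2(\Delta)},\qquad\|Fg\|_R\le\mu\sqrt{\alpha/2}\,\|g\|_2 .
\]
The finest intervals have length $2^{-\ell}T\le2/\alpha$. Consequently,
\[
\|Dz\|_{L^2(J_i)}\le\|z(iT)\|_R+(\ell+1)\,\mu\,\|g\|_{L^2(J_i)} .
\]
Furthermore, $z(iT)=\sum_{j<i}\e^{A(i-1-j)T}z_{J_j}$. By \eqref{T} and \eqref{small},
\[
\|z(iT)\|_R\le\mu\sum_{j<i}2^{-(i-1-j)}\|g\|_{L^2(J_j)} .
\]
Young's inequality bounds the $\ell^2$-norm of this sequence by $2\mu\|g\|_{L^2}$. Hence $\|Dz\|_{L^2}\le(\ell+3)\mu\|g\|_{L^2}$. By causality, the same estimate holds on every interval $[0,s]$. Squaring it and using
\[
\e^{-E(t)}=\e^{-E}+\int_t^\infty\|w(s)\|_2^2\,\e^{-E(s)}\,ds
\]
together with Fubini's theorem gives \eqref{lin}.

\medskip\noindent\emph{Step 2: the Gramian \eqref{PI}.}
By Lemma \ref{xB}, $x_B=P_B^{1/2}\beta$ with $\|\beta(t)\|_2^2\le\e^{E(t)}\|u\|_{L^2_w}^2$. Thus $\dot x_B=Ax_B+Fg$ for
\[
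F=\begin{bmatrix}B&M_1P_B^{1/2}&\cdots&M_mP_B^{1/2}\end{bmatrix},\qquad g=\begin{bmatrix}u\\w\otimes\beta\end{bmatrix}.
\]
Here $FF^\top=-(AP_B+P_BA^\top)$ and $\|g\|_{L^2_w}^2\le(1+E)\|u\|_{L^2_w}^2$. The claim follows from \eqref{lin}.

\medskip\noindent\emph{Step 3: the Gramian \eqref{PII}.}
Write $x_B=z+z'$, where $\dot z=Az+Bu$ and $\dot z'=Az'+\sum_kw_kM_kx_B$, both with zero initial state. Estimate \eqref{lin} applies to $z$ with $F=B$. For $z'$ we have
\[
\tfrac d{dt}\|z'\|_R^2\le-\|Dz'\|_2^2+\|w\|_2^2\|z'\|_R^2+\sum_{k=1}^m\|M_kx_B\|_R^2 .
\]
From $P_B\le\Ph$ and \eqref{small} we get $R\le\mu^2P_B^{-1}$. We multiply by $\e^{-E(t)}$, integrate and use Lemma \ref{xB}. This gives $\|Dz'\|_{L^2_w}\le\mu(1+\sqrt E)\|u\|_{L^2_w}$. Finally, $\ell+4+\sqrt E\le(\ell+5)\sqrt{1+E}$.\qed

\section{Proof of Theorem \ref{lower}}\label{appC}

For $d\ge1$, let $a_j=64^{1-j}$, $\Gamma=\diag(a_1,\dots,a_d)$ and $c=(\sqrt{a_1},\dots,\sqrt{a_d})^\top$. The solution of $\Gamma H+H\Gamma=cc^\top$ has the entries $H_{ij}=\sqrt{a_ia_j}/(a_i+a_j)$. Thus $H_{ii}=\frac12$ and $0<H_{ij}\le8^{-|i-j|}$. Gershgorin's theorem gives
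\begin{equation}\label{H}
\tfrac3{14}I\le H\le\tfrac{11}{14}I,\qquad\|H^{1/2}\|_2\|H^{-1/2}\|_2\le2 .
\end{equation}
The only property of the ROM that we use is that $\tilde y(t)$ lies in the range of $\tilde C$, a fixed space of dimension at most $r$.

\medskip\noindent\emph{Part (a).}
Let $d=\lfloor\log_{64}r\rfloor+1$, so that $a_j\ge1/r$ for all $j\le d$ and $6d\ge\log_2(r+1)$. Let $\Omega\in\R^{r\times r}$ be skew-symmetric with the eigenvalues $\mathrm i\,(j-\frac{r+1}2)/r$, $j=1,\dots,r$. Choose $b\in\R^r$ whose components along the normalized eigenvectors all have modulus $r^{-1/2}$, and put $\beta(t)=\e^{\Omega t}b$. Then $\|\Omega\|_2\le\frac12$. The frequencies differ by non-zero multiples of $1/r$, so
\begin{equation}\label{period}
\int_s^{s+2\pi r}\beta(t)\beta(t)^\top dt=2\pi I\qquad\text{for all }s .
\end{equation}
With $\delta=1/(8r)$, define
\begin{gather*}
A=\begin{bmatrix}\Omega-\delta I_r&0\\0&I_d\otimes\Omega-\Gamma\otimes I_r\end{bmatrix},\qquad
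N_1=\begin{bmatrix}0&0\\c\otimes I_r&0\end{bmatrix},\\
X_0=\begin{bmatrix}b\\0\end{bmatrix},\qquad
C=\begin{bmatrix}d\,I_r&0\\0&c^\top\otimes I_r\end{bmatrix}.
\end{gather*}
Condition \eqref{stab} holds because $A$ is Hurwitz and block diagonal, while $N_1$ is strictly block triangular.

The Gramians are $Q=\diag(q_1I_r,H\otimes I_r)$ with $q_1=(d^2+c^\top Hc)/(2\delta)$, and $P_0=\diag(P_1,P_2)$. By \eqref{period},
\begin{align*}
P_1&=\int_0^\infty\e^{-2\delta t}\beta\beta^\top dt\le\frac{2\pi}{1-\e^{-\pi/2}}\,I\le8I,\\
P_2&=\int_0^\infty\big(\e^{-\Gamma t}cc^\top\e^{-\Gamma t}\big)\otimes\big(\e^{\Omega t}P_1\e^{\Omega^\top t}\big)\,dt\le8H\otimes I_r .
\end{align*}
The first block accounts for only $r$ HSVs, so \eqref{H} gives $\theta_{r+1}\le\frac{11}{14}\sqrt8$. It also gives $\kappa\le\frac52$. Hence $\mu_{r+1}\le\sqrt{2\kappa}\,\theta_{r+1}\le5$ by Lemma \ref{Pprop}(d) with $P_B=0$.

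The inputs $u_\pm=\pm\rho(8r)^{-1/2}1_{[0,8r]}$ have norm $\rho$. For $t\le8r$ they produce the outputs
\[
y_\pm(t)=\begin{bmatrix}d\,\e^{-\delta t}\beta(t)\\ \pm g(t)\beta(t)\end{bmatrix},\qquad
g(t)=\frac{\rho}{\sqrt{8r}}\sum_{j=1}^da_j\int_0^t\e^{-a_j(t-s)}\e^{-\delta s}\,ds .
\]
On $J=[r,r+2\pi r]\subset[0,8r]$, both $g(t)$ and $d\,\e^{-\delta t}$ are at least
\[
g_0:=d\rho\,(8r)^{-1/2}\e^{-1}(1-\e^{-1}).
\]
Let $\Pi$ be the orthogonal projection of $\R^{2r}$ onto the orthogonal complement of the range of $\tilde C$. Then $\tr\Pi\ge r$ and $\Pi\tilde y_\pm=0$. The parallelogram identity and \eqref{period} give
\[
\sum_\pm\|y_\pm-\tilde y_\pm\|_{L^2}^2\ge2g_0^2\int_J\Big(\Big\|\Pi\begin{bmatrix}\beta\\0\end{bmatrix}\Big\|_2^2+\Big\|\Pi\begin{bmatrix}0\\\beta\end{bmatrix}\Big\|_2^2\Big)dt=4\pi g_0^2\tr\Pi\ge4\pi rg_0^2 .
\]
For one of the two signs, the error is therefore at least $\sqrt{2\pi r}\,g_0\ge d\rho/5\ge\frac1{30}\rho\log_2(r+1)$.

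\medskip\noindent\emph{Part (b).}
Take $A=-\Gamma\otimes I_{r+1}$, $B=C^\top=c\otimes I_{r+1}$ and $N_k=0$. Then $P_B=Q=H\otimes I_{r+1}$ solves \eqref{Q}, \eqref{PII} and \eqref{PI}. By \eqref{H} and Lemma \ref{Pprop}(d), we have $1\le\kappa\le2$ and $\mu_{r+1}\le2\sigma_{r+1}\le2$. For $T=64^d$ we have $\|H^{-1/2}\e^{-\Gamma T}H^{1/2}\|_2\le2\e^{-64}$, so \eqref{T} holds. Moreover, $\log_2(1+\kappa T)\le8d$.

Let $\xi\in\R^{r+1}$ be a unit vector orthogonal to the range of $\tilde C$, and take $u=\tau^{-1/2}1_{[0,\tau]}\,\xi$. On $[0,\tau]$,
\[
\xi^\top\big(y(t)-\tilde y(t)\big)=\tau^{-1/2}\sum_{j=1}^d(1-\e^{-a_jt}).
\]
The $L^2(0,\tau)$-norm of this function tends to $d$ as $\tau\to\infty$. For large $\tau$, the error thus exceeds $d/2\ge\frac1{16}\log_2(1+\kappa T)$.\qed

\end{document}
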